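\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cl}[thm]{Claim}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{claimproof}{\begin{proof}[Proof of claim]}{\end{proof}}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\title{Monotonic Decompositions of Cut Functions and Gaussian Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\newpage

\begin{abstract}
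The cut function $d$ of a graph $G=(V,E)$ is the sum of an increasing and a decreasing submodular function. Bérczi, Gehér, Imolay, Lovász and Schwarcz introduced the smallest possible size $\|d\|_+$ of such a decomposition, and proved that it equals $|E|$ for triangle-free graphs. We ask what remains of this theorem when a larger clique is forbidden.

For every $r$, we determine the infimum of $\|d\|_+/|E|$ over graphs of clique number at most $r$. It is obtained by applying a Gauss--Legendre or Gauss--Lobatto quadrature rule to the function $|t|$. Complete graphs need not be extremal: for $r=5$ the infimum is $1-\sqrt{15}/9$ rather than $3/5$, and in general it is $1/2+\Theta(1/r^2)$ rather than $1/2+\Theta(1/r)$. We then show that the same constants govern random graphs. We find the limit of $\|d\|_+/|E|$ for $G(n,n^{-\alpha})$ for all $0<\alpha<1$, apart from the points where the limit jumps. The result is an infinite staircase. One step has height $3/5$, and all other heights are quadrature constants.
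\end{abstract}

\section{Introduction}
\label{sec:intro}

Splitting a function into monotone parts is a basic tool of analysis. For set functions, it was used by Lovász~\cite{lovasz} to extend the Choquet integral beyond the monotone case. Bérczi, Gehér, Imolay, Lovász and Schwarcz~\cite{bgils} investigated when the parts of a submodular function can be kept submodular, and how large they have to be. The second problem is already interesting for the cut function $d_w$ of a graph $G=(V,E)$ with nonnegative edge weights $w$. They defined $\|d_w\|_+$ as the minimum of $\varphi_1(V)$ over all decompositions $d_w=\varphi_1+\varphi_2$ into an increasing and a decreasing submodular function vanishing on the empty set. This parameter lies between the maximum weight of a cut and $w(E)$, hence between $w(E)/2$ and $w(E)$.

Its position in this range is closely tied to the cliques of $G$. It is shown in~\cite{bgils} that $\|d_w\|_+=w(E)$ for triangle-free graphs, that the value for the unweighted complete graph $K_r$ is $\lfloor r^2/4\rfloor$, and that every fractional decomposition of $G$ into cliques yields an upper bound. It is also noted there that this bound is not tight for $K_7$ minus an edge. Recently, Wang, Wang and Yue~\cite{wwy} proved that for $K_5$-free graphs, $\|d_w\|_+$ equals $w(E)$ minus the weighted fractional triangle packing number, and that the formula fails for some weighting of every other graph.

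These results suggest a Turán-type question: \emph{How small can $\|d_w\|_+/w(E)$ be if $G$ has clique number at most $r$?} The obvious candidate for an extremal graph is $K_r$. It is extremal for $r\leq 4$ by the results above, and no fractional clique decomposition gives a smaller ratio. It is also extremal among $r$-colorable graphs, since a random balanced split of the color classes cuts a $\lfloor r^2/4\rfloor/\binom r2$ fraction of the weight on average. A companion question concerns typical graphs: \emph{What is the ratio for a random graph whose clique number is bounded?} To our knowledge, neither question has been considered before.

\subsection{Our contribution}

We answer the first question for every $r$. Let $m=\lfloor (r-1)/2\rfloor$. Take the $(m+1)$-point Gauss--Legendre rule on $[-1,1]$ if $m$ is even, and the $(m+2)$-point Gauss--Lobatto rule if $m$ is odd. Let $\gamma_m$ be the value that the rule returns for the function $|t|/2$. We prove that every graph of clique number at most $r$ satisfies
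\[
\|d_w\|_+\geq(1-\gamma_m)\cdot w(E),
\]
and that the constant is best possible, even for unweighted graphs (Theorem~\ref{thm:turan}). The first values are as follows.
\[
\begin{array}{c|ccccc}
r & 2 & 3,4 & 5,6 & 7,8 & 9,10\\ \hline
\rule{0pt}{12pt}\text{ratio for }K_r & 1 & 2/3 & 3/5 & 4/7\approx 0.5714 & 5/9\approx0.5556\\
\rule{0pt}{14pt}1-\gamma_m & 1 & 2/3 & 1-\frac{\sqrt{15}}{9}\approx0.5697 & \frac{9}{10}-\frac{7\sqrt{21}}{90}\approx0.5436 & \approx0.5276
\end{array}
\]
The optimal constant exceeds $1/2$ by $\Theta(1/r^2)$, whereas the ratio for $K_r$ exceeds it by at least $1/(2r)$. Sharpness is witnessed by the clique-free pseudorandom graphs of Bishnoi, Ihringer and Pepe~\cite{bip}.

For the second question, we show that the ratio for $G(n,n^{-\alpha})$ converges in probability to
\begin{equation}\label{eq:rho}
\rho(\alpha)=\begin{cases}
1 & \text{if } 1/2<\alpha<1,\\
2/3 & \text{if } 1/3<\alpha<1/2,\\
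3/5 & \text{if } 2/7<\alpha<1/3,\\
1-\gamma_m & \text{if } 2/(2m+5)<\alpha<2/(2m+3) \text{ for an integer } m\geq2
\end{cases}
\end{equation}
(Theorem~\ref{thm:random}). Recall that a typical edge starts to lie in a copy of $K_r$ when $\alpha$ drops below $2/(r+1)$. Thus the limit jumps precisely at the thresholds of $K_3$, $K_5$ and $K_6,K_8,K_{10},\dots$ The most delicate part of the proof is to show that nothing happens when $K_7,K_9,\dots$ arrive.

\medskip

Section~\ref{sec:prelim} fixes the notation and recalls the quadrature rules. In Section~\ref{sec:clique}, we turn decompositions into polynomials with bounded second derivatives and solve the extremal problem. Section~\ref{sec:sparse} shows that a sparse family of larger cliques does not affect the lower bound. This is applied to random graphs in Section~\ref{sec:random}, and Section~\ref{sec:open} lists some remaining questions.

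\section{Preliminaries}
\label{sec:prelim}

\paragraph{Basic notation.}
Graphs are finite and simple. A \emph{clique} is a set of pairwise adjacent vertices, it is \emph{odd} if its size is odd, and $\cK_s(G)$ is the family of $s$-cliques of $G$. The \emph{link} $L_{uv}$ of two vertices is the graph induced by their common neighbors. For $w\colon E\to\bR_+$ and $X\subseteq V$, let $d_w(X)$ be the total weight of the edges with exactly one end in $X$. We put $w(uv)=0$ for nonadjacent pairs, and write $d_G$ if all edges have weight $1$. An event holds \emph{with high probability} (whp) if its probability tends to $1$ as $n\to\infty$.

\paragraph{Set functions and polynomials.}
We identify $X\subseteq V$ with the vector $x\in\{\pm1\}^V$ that equals $1$ exactly on $X$. Every set function is a unique linear combination of the monomials $x^S=\prod_{v\in S}x_v$. For example, $d_w=\sum_{uv\in E}w(uv)(1-x_ux_v)/2$. Writing $\partial_v$ for the partial derivative with respect to $x_v$, a set function $\varphi$ is increasing if and only if $\partial_v\varphi\geq0$ on $\{\pm1\}^V$ for all $v$. It is submodular if and only if $\partial_u\partial_v\varphi\leq0$ there for all $u\neq v$. For $t\in[0,1]$, let $\pi_t$ be the distribution of independent signs of mean $t$, so that $\int x^S\,d\pi_t=t^{|S|}$.

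\paragraph{Monotonic decompositions.}
A \emph{monotonic sum-decomposition} of $d_w$ is a pair of submodular functions $\varphi_1,\varphi_2$ with sum $d_w$ such that $\varphi_1$ is increasing, $\varphi_2$ is decreasing, and both vanish on $\emptyset$. The least possible value of $\varphi_1(V)$ is $\|d_w\|_+$. The decomposition is \emph{$c$-bounded} if $|\varphi_1|,|\varphi_2|\leq c\cdot\max_Xd_w(X)$. As $\varphi_2(V)=-\varphi_1(V)$, the least possible $c$ is $\|d_w\|_+/\max_Xd_w(X)$. We will use the following bound.

\begin{prop}[{\cite[Theorem 7.7]{bgils}}]\label{prop:cliques}
Let $z$ be a nonnegative function on the cliques of $G$ with $\sum_{K\supseteq e}z(K)=w(e)$ for all $e\in E$. Then $\|d_w\|_+\leq\sum_K\lfloor|K|^2/4\rfloor\, z(K)$.
\end{prop}

\paragraph{Quadrature rules.}
The facts below are classical, see~\cite{dr,szego}. Let $P_\ell$ be the Legendre polynomial of degree $\ell$. For $m\geq0$, let $Q_m$ be the interpolatory quadrature rule on $[-1,1]$ whose nodes are the zeros of $P_{m+1}(t)$ if $m$ is even (Gauss--Legendre), and of $(1-t^2)P'_{m+1}(t)$ if $m$ is odd (Gauss--Lobatto). The rule is symmetric, has positive weights, has $0$ as a node, and is exact up to degree $2m+1$. We denote its \emph{positive} nodes by $t_1<\dots<t_{\lceil m/2\rceil}$ and their weights by $\lambda_i$. Thus
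\begin{equation}\label{eq:quad}
\gamma_m=\sum_i\lambda_it_i,\qquad\text{and}\qquad \sum_i\lambda_it_i^{s+1}=\frac1{s+2}\quad\text{for } s=1,3,\dots,2m-1.
\end{equation}
We have $\gamma_0=0$, and we need the following nodes and weights.
\[
\begin{array}{c|c|c|cc|c|c}
 & Q_1 & Q_2 & \multicolumn{2}{c|}{Q_3} & Q_4\ (i=1) & Q_5\ (i=1)\\ \hline
\rule{0pt}{13pt}t_i & 1 & \sqrt{3/5} & \sqrt{3/7} & 1 & 0.5384\ldots & 0.4688\ldots\\
\lambda_i & 1/3 & 5/9 & 49/90 & 1/10 & 0.4786\ldots & 0.4317\ldots
\end{array}
\]

\section{Graphs of bounded clique number}
\label{sec:clique}

This section solves the extremal problem. Section~\ref{sec:poly} gives a lower bound on $\|d_w\|_+$ in terms of the links of the edges. Section~\ref{sec:extremal} constructs decompositions from a polynomial in one variable, and Section~\ref{sec:sharp} shows that the two bounds meet.

\subsection{From decompositions to polynomials}
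\label{sec:poly}

We call a polynomial $h=\sum_Kb_Kx^K$ \emph{feasible} if only sets $K$ of odd size occur in it, and
\begin{equation}\label{eq:feasible}
|\partial_u\partial_vh(x)|\leq w(uv)\qquad\text{for all } u\neq v \text{ and } x\in\{\pm1\}^V.
\end{equation}
Since $\partial_u\partial_vh$ vanishes for nonadjacent $u,v$, we have $b_K=0$ unless $K$ is a clique; compare~\cite[Lemma~7.2]{bgils}. Set $\val(h)=\frac12\sum_K(|K|-1)b_K$. The symmetrization step in the next proof is that of~\cite[Lemma~2.6]{wwy}.

\begin{lem}\label{lem:poly}
$\|d_w\|_+=w(E)-\max\{\val(h)\mid h\text{ is feasible}\}$.
\end{lem}
\begin{proof}
The pairs of set functions that vanish on $\emptyset$ and add up to $d_w$ are exactly the pairs
\[
\varphi_1=\tfrac12d_w+\tfrac14\bigl(h-h(-\one)\bigr),\qquad \varphi_2=\tfrac12d_w-\tfrac14\bigl(h-h(-\one)\bigr)
\]
with $h$ multilinear. As $\partial_u\partial_vd_w=-w(uv)/2$, both functions are submodular if and only if \eqref{eq:feasible} holds. In that case $\partial_v\varphi_1$ is smallest at $\one$ and $\partial_v\varphi_2$ is largest at $-\one$. So the monotonicity conditions read
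\[
\partial_vh(\one)\geq d_w(\{v\})\quad\text{and}\quad\partial_vh(-\one)\geq d_w(\{v\})\qquad\text{for all } v\in V.
\]
All these constraints, as well as $\varphi_1(V)=(h(\one)-h(-\one))/4$, are preserved if $h(x)$ is replaced by $-h(-x)$. By averaging, we may assume that $h$ has monomials of odd degree only. The monotonicity conditions then become $\sum_{K\ni v}b_K\geq d_w(\{v\})$, and $\varphi_1(V)=\frac12\sum_Kb_K$. The linear coefficients appear neither in \eqref{eq:feasible} nor in $\val(h)$, and their best choice makes all monotonicity conditions tight. For this choice $\sum_K|K|b_K=2w(E)$, hence $\varphi_1(V)=w(E)-\val(h)$.
\end{proof}

A \emph{certificate} for a graph $L$ is a nonnegative measure $\mu$ on $\{\pm1\}^{V(L)}$ such that
\[
\int x^S\,d\mu=\frac1{|S|+2}\qquad\text{for every odd clique $S$ of $L$.}
\]
Let $\cost(L)$ be the least total mass of a certificate. The measure $\int_0^1t\,\pi_t\,dt$ is always a certificate, so $\cost(L)\leq1/2$. By \eqref{eq:quad}, the measure $\sum_i\lambda_it_i\pi_{t_i}$ shows that
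\begin{equation}\label{eq:cost}
\cost(L)\leq\gamma_m\qquad\text{if $L$ has no $(2m+1)$-clique.}
\end{equation}

\begin{lem}\label{lem:lower}
$\|d_w\|_+\geq\sum_{e\in E}\bigl(1-\cost(L_e)\bigr)w(e)$.
\end{lem}
\begin{proof}
Let $h$ be feasible, and let $\mu_e$ be a certificate of least mass for $L_e$. Every monomial of $\partial_u\partial_vh$ corresponds to an odd clique of $L_{uv}$. Therefore
\[
\sum_{e\in E}\cost(L_e)w(e)\geq\sum_{uv\in E}\int\partial_u\partial_vh\,d\mu_{uv}=\sum_K\binom{|K|}2\frac{b_K}{|K|}=\val(h),
\]
and Lemma~\ref{lem:poly} applies.
\end{proof}

\subsection{An extremal polynomial}
\label{sec:extremal}

Interpolation at quadrature nodes is the classical method of one-sided approximation, see Bojanić and DeVore~\cite{bd}. We need the resulting polynomial to be bounded from the other side as well. For this we use Sonine's method~\cite[Section~7.31]{szego}.

\begin{lem}\label{lem:R}
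For every $m\geq1$, there is an odd polynomial $R$ of degree at most $2m-1$ such that $|R|\leq1$ on $[-1,1]$ and $\int_0^1tR(t)\,dt=\gamma_m$.
\end{lem}
\begin{proof}
Let $\nu\in\{0,1\}$ be the parity of $m$, and let $\omega(s)=(1-s)^\nu\prod_{t_i<1}(s-t_i^2)^2$. This polynomial has degree $m$, vanishes at each $t_i^2$, and satisfies $\omega(-u)\geq\omega(0)>0$ for $u\geq0$.

\begin{cl}
$0\leq\omega(s)\leq2\omega(0)$ for $s\in[0,1]$.
\end{cl}
\begin{claimproof}
Put $\ell=m+1$. Let $y=P_\ell$ if $\nu=0$, and $y=\sqrt{1-t^2}\,P'_\ell$ if $\nu=1$. Then $y(t)^2$ is a positive multiple of $t^2\omega(t^2)$, so we have to show that $|y(t)|\leq\sqrt2\,t\,|y'(0)|$ on $[0,1]$. The associated Legendre equation $((1-t^2)y')'+(\ell(\ell+1)-\nu/(1-t^2))y=0$ implies that
\[
\bigl((1-t^2)y'\bigr)^2+\bigl(\ell(\ell+1)(1-t^2)-\nu\bigr)y^2
\]
has derivative $-2\ell(\ell+1)ty^2\leq0$. On $[0,4/5]$ the second summand is nonnegative, so $(1-t^2)|y'(t)|\leq|y'(0)|$. Hence $|y(t)|\leq|y'(0)|\artanh t\leq\frac54(\ln3)\,t\,|y'(0)|$ on this interval, and $\frac54\ln 3<\sqrt2$.

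On $[4/5,1]$ it suffices to see that $|y|\leq|y'(0)|$. If $\nu=0$, then $|y|\leq1$ and $|y'(0)|=\ell!!/(\ell-1)!!\geq1$. If $\nu=1$, then $|y|\leq\ell$ by Bernstein's inequality, and $|y'(0)|=\ell(\ell+1)|P_\ell(0)|=\ell\cdot(\ell+1)!!/\ell!!\geq\ell$.
\end{claimproof}

Define
\[
H(s)=\frac1\pi\int_0^\infty\frac{1-\omega(s)/\omega(-u)}{s+u}\cdot\frac{du}{\sqrt u}.
\]
The first fraction under the integral is a polynomial in $s$ of degree at most $m-1$, with coefficients of order $O(1/(1+u))$. So $H$ is a polynomial of degree at most $m-1$. For $0<s\leq1$, comparison with $s^{-1/2}=\frac1\pi\int_0^\infty\frac{du}{(s+u)\sqrt u}$ gives
\[
0\leq s^{-1/2}-H(s)\leq s^{-1/2}\,\omega(s)/\omega(0).
\]
By the claim, the odd polynomial $R(t)=tH(t^2)$ satisfies $|R|\leq1$ on $[-1,1]$. Moreover, $R(t_i)=1$ for every $i$. Now \eqref{eq:quad} yields $\int_0^1tR(t)\,dt=\sum_i\lambda_it_iR(t_i)=\gamma_m$.
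\end{proof}

We would like to find a feasible polynomial whose second derivatives imitate $R$. This is possible if the cliques in each link are evenly distributed. Call $G$ \emph{$(m,\varepsilon)$-mixing} if the links of its edges are nonempty, and there are positive numbers $N_1,N_3,\dots,N_{2m-1}$ such that
\begin{equation}\label{eq:mixing}
\Bigl|\frac1{N_s}\sum_{S\in\cK_s(L_e)}x^S-\tau_e(x)^s\Bigr|\leq\varepsilon
\end{equation}
for all $e\in E$, $x\in\{\pm1\}^V$ and odd $s\leq2m-1$. Here $\tau_e(x)$ is the average of $x$ over the vertices of $L_e$.

\begin{lem}\label{lem:mixing}
For every $m\geq1$, there is a constant $C_m$ such that $\|d_G\|_+\leq(1-\gamma_m+C_m\varepsilon)|E|$ for all $(m,\varepsilon)$-mixing graphs $G=(V,E)$.
\end{lem}
\begin{proof}
Let $R(t)=\sum_sa_st^s$ be given by Lemma~\ref{lem:R}, put $A=\sum_s|a_s|$, and define
\[
h=\sum_{s\text{ odd}}\frac{a_s}{N_s}\sum_{K\in\cK_{s+2}(G)}x^K.
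\]
For nonadjacent $u,v$ we have $\partial_u\partial_vh=0$. For $e=uv\in E$, inequality \eqref{eq:mixing} gives $|\partial_u\partial_vh(x)-R(\tau_e(x))|\leq A\varepsilon$. Thus $h/(1+A\varepsilon)$ is feasible. Using $\sum_e|\cK_s(L_e)|=\binom{s+2}2|\cK_{s+2}(G)|$, and then \eqref{eq:mixing} with $x=\one$, we obtain
\[
\val(h)=\sum_{e\in E}\sum_s\frac{a_s}{s+2}\cdot\frac{|\cK_s(L_e)|}{N_s}\geq\Bigl(\int_0^1tR(t)\,dt-A\varepsilon\Bigr)|E|=(\gamma_m-A\varepsilon)|E|.
\]
By Lemma~\ref{lem:poly}, we can take $C_m=2A$.
\end{proof}

\subsection{The optimal constant}
\label{sec:sharp}

It remains to find mixing graphs with small clique number. Let $q$ be an odd prime power and $\xi\in\mathbb F_q$ be a nonsquare. The vertices of the graph $\Gamma(k,q)$ are the one-dimensional subspaces of $\mathbb F_q^k$ spanned by a vector $z$ for which $\xi z_1^2+z_2^2+\dots+z_k^2$ is a nonzero square. Two vertices are adjacent if they are orthogonal with respect to this form.

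\begin{prop}[{Bishnoi, Ihringer and Pepe \cite[Section 2]{bip}}]\label{prop:bip}
For $k\geq2$, the graph $\Gamma(k,q)$ is $K_k$-free and has $(1+o(1))q^{k-1}/2$ vertices as $q\to\infty$. For $k\geq3$, the neighborhood of each vertex induces a copy of $\Gamma(k-1,q)$, and all adjacency eigenvalues but the largest have absolute value at most $q^{(k-2)/2}$.
\end{prop}

We can now answer the first question.

\begin{thm}\label{thm:turan}
Let $r\geq2$ and $m=\lfloor(r-1)/2\rfloor$. If $G=(V,E)$ has clique number at most $r$ and $w\colon E\to\bR_+$, then
\[
\|d_w\|_+\geq(1-\gamma_m)\cdot w(E).
\]
The constant is best possible, even if $w$ is identically $1$.
\end{thm}
\begin{proof}
The link of an edge has clique number at most $r-2\leq2m$, so the inequality follows from \eqref{eq:cost} and Lemma~\ref{lem:lower}. For $m=0$, a single edge gives equality. For $m\geq1$, we need the following estimate.

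\begin{cl}
Let $1\leq s\leq k-1$, and let $x$ be a sign vector on the vertices of $\Gamma(k,q)$ with average $\tau$. Then the average of $x^S$ over the $s$-cliques $S$ is $\tau^s+O_k(q^{-1/2})$.
\end{cl}
\begin{claimproof}
We use induction on $s$, the case $s=1$ being trivial. Let $s\geq2$, so $k\geq3$. Let $v$ be a uniformly random vertex, and let $\tau_v$ be the average of $x$ over its neighbors. By Proposition~\ref{prop:bip}, the graph is regular of degree $(1+o(1))q^{k-2}/2$, and the eigenvalue bound gives $\bE(\tau_v-\tau)^2=O_k(1/q)$. All vertices lie in the same positive number of $s$-cliques. Applying the induction hypothesis in each neighborhood, we see that the average in question is
\[
\bE\bigl(x_v\tau_v^{s-1}\bigr)+O_k(q^{-1/2})=\tau^s+O_k(q^{-1/2}).\qedhere
\]
\end{claimproof}

The graph $\Gamma(2m+2,q)$ has clique number at most $2m+1\leq r$, and the link of each edge is a copy of $\Gamma(2m,q)$. By the claim, it is $(m,O_m(q^{-1/2}))$-mixing with $N_s=|\cK_s(\Gamma(2m,q))|$. Sharpness follows from Lemma~\ref{lem:mixing} as $q\to\infty$.
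\end{proof}

\begin{cor}
The infimum of $\|d_G\|_+/|E|$ over graphs of clique number at most $r$ is $1/2+\Theta(1/r^2)$.
\end{cor}
\begin{proof}
Let $R$ be as in Lemma~\ref{lem:R}. Bernstein's inequality for the trigonometric polynomial $R(\sin\theta)$ gives $R(t)\leq2m\arcsin t\leq\pi mt$ on $[0,1]$. Hence
\[
\tfrac12-\gamma_m=\int_0^1t(1-R(t))\,dt\geq\int_0^{1/(\pi m)}t(1-\pi mt)\,dt=\frac1{6\pi^2m^2}.
\]
For the other direction, let $\theta\in[-\pi,\pi]$ be random with density proportional to the Jackson kernel $(\sin(m\theta/2)/\sin(\theta/2))^4$. This kernel has degree $2m-2$, and $\bE\theta^2=O(1/m^2)$. The formula $\tilde R(\cos\phi)=\bE\sgn\cos(\phi+\theta)$ defines an odd polynomial of degree less than $2m$ with $|\tilde R|\leq1$ on $[-1,1]$. By \eqref{eq:quad}, we have $\int_0^1t\tilde R(t)\,dt\leq\gamma_m$. Since $1-\tilde R(t)\leq2\Pr(|\theta|\geq t)$ on $[0,1]$, we get $\frac12-\gamma_m\leq\int_0^12t\Pr(|\theta|\geq t)\,dt\leq\bE\theta^2$.
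\end{proof}

\begin{rem}
For $r\geq5$, equality never holds in Theorem~\ref{thm:turan} unless $w=0$. Indeed, by the proof of Lemma~\ref{lem:lower}, equality would force $\int\partial_u\partial_vh\,d\pi_{t_1}=w(uv)$ for an optimal $h$ and every edge $uv$. As $t_1<1$, the distribution $\pi_{t_1}$ has full support. So the odd function $\partial_u\partial_vh$ would be constantly $w(uv)$.
\end{rem}

\section{Sparse links}
\label{sec:sparse}

Throughout this section, $m\geq1$ and $j=2m+1$. The bound \eqref{eq:cost} requires the link to have no $j$-clique. Our goal is to show that for $m\geq2$ the same bound holds when $j$-cliques are present but overlap little. We describe the possible overlaps in Section~\ref{sec:clusters}, modify $\pi_t$ on the $j$-cliques in Section~\ref{sec:laws}, and assemble the certificate in Section~\ref{sec:cost}.

\subsection{The structure of clusters}
\label{sec:clusters}

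Let $L$ be a graph. The \emph{hull} $K^+$ of a $j$-clique $K$ consists of $K$ and all vertices with at least $m+1$ neighbors in $K$. The hulls form a hypergraph on their union, and the vertex sets of its connected components are called \emph{clusters}. For $U\subseteq V(L)$, put
\[
\delta(U)=j|U|-2|E(L[U])|.
\]
We say that $L$ is \emph{$j$-sparse} if $\delta(U)>0$ for every nonempty subset $U$ of every cluster. Such a graph has no $(j+1)$-clique, since that clique would lie in a cluster and have $\delta=0$.

Let $K$ be a $j$-clique, so $\delta(K)=j$. If $a=|K\setminus U|$ and $b$ is the number of edges between $K\setminus U$ and $U\setminus K$, then
\begin{equation}\label{eq:add}
\delta(U\cup K)=\delta(U)-a(j-1-a)-2b.
\end{equation}
Adding to $U$ a new vertex with $k$ neighbors in $U$ lowers $\delta$ by $2k-j$. This is $1$ for $k=m+1$, and at least $3$ for larger $k$. In particular, $\delta(K^+)\leq j$.

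\begin{lem}\label{lem:structure}
Let $m\geq2$. Every cluster $W$ of a $j$-sparse graph is a union of sets $B_0,\dots,B_\ell$, called \emph{pieces}, with the following properties.
\begin{enumerate}
\item[(i)] $B_0$ is the union of the hulls of one or two $j$-cliques, and each other piece is the hull of one $j$-clique. Every $j$-clique in $W$ is used exactly once.
\item[(ii)] For $i\geq1$, the piece $B_i$ meets $B_0\cup\dots\cup B_{i-1}$ in exactly one vertex.
\item[(iii)] Suppose that $B_0$ comes from two cliques $K,K'$, and let $b$ be the number of edges between $K\setminus K'$ and $K'\setminus K$. Then either $|K\cap K'|=1$, $b=m$ and $B_0=K\cup K'$; or $|K\cap K'|\geq2$, $b=0$ and $B_0$ has at most one further vertex, which has exactly $m+1$ neighbors in $K\cup K'$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose first that the hulls of any two $j$-cliques in $W$ share at most one vertex. Order the hulls so that $B_i$ meets the union of its predecessors in $c_i\geq1$ vertices for all $i\geq1$. The hulls induce edge-disjoint graphs, so
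\[
0<\delta(W)\leq\sum_{i\geq0}\delta(B_i)-j\sum_{i\geq1}c_i\leq j-j\sum_{i\geq1}(c_i-1).
\]
Hence all $c_i$ equal $1$, as required. In the remaining case, choose distinct $j$-cliques $K,K'$ whose hulls share two vertices, and let $B_0$ be the union of these hulls.

\begin{cl}
Property (iii) holds, $\delta(B_0)\leq2$, and $B_0$ contains no third $j$-clique.
\end{cl}
\begin{claimproof}
Let $c=|K\cap K'|$. By \eqref{eq:add}, we have $\delta(K\cup K')=j-(j-c)(c-1)-2b$.

If $c=0$, this equals $2j-2b$. Adding a common vertex of the hulls from outside $K\cup K'$ lowers $\delta$ by at least $j+2$. One common vertex inside $K\cup K'$ forces $2b\geq j+1$, and two force $b\geq j$. In all cases we find a nonempty subset of $W$ with $\delta\leq0$, a contradiction.

If $c=1$, consider a common vertex of the hulls not in $K\cap K'$. If it were outside $K\cup K'$, it would have at least $j$ neighbors there, and adding it would give $\delta\leq0$. So it is inside, which forces $b\geq m$. Thus $b=m$ and $\delta(K\cup K')=1$. If $c\geq2$, then $(j-c)(c-1)\geq j-2$, so $b=0$ and $\delta(K\cup K')\leq2$. The effect of adding a vertex on $\delta$ now gives the rest of (iii), and also $\delta(B_0)\leq 2$.

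A third $j$-clique in $B_0$ cannot contain the further vertex, since $m+1<j-1$. So it meets both $K\setminus K'$ and $K'\setminus K$. This implies $b>0$, hence $c=1$, and then $b\geq j-2>m$, a contradiction.
\end{claimproof}

Suppose that $B_0,\dots,B_i$ have been chosen in accordance with (ii). Let $U$ be their union, and let $b'$ be the number of edges of $L[U]$ that lie in no piece. Then
\[
0<\delta(U)=\delta(B_0)-\sum_{k=1}^i\bigl(j-\delta(B_k)\bigr)-2b'.
\]
So $b'=0$, and by (ii) every clique of $L[U]$ lies in one piece. Also, $\delta(B_k)\geq j-1$ for $k\geq1$. Hence $B_k$ has at most one vertex outside its defining clique, and that vertex has only $m+1$ neighbors in $B_k$. Consequently, $U$ contains no unused $j$-clique.

If $W$ still contains an unused $j$-clique, we can choose one, say $K''$, whose hull meets $U$. Assume that it does so in at least two vertices, and apply \eqref{eq:add} to $U$ and $K''$. We know that $a\geq1$. If $a=j-1$ then $b\geq m$, and if $a=j$ then $b\geq j+1$. For every $a$ we therefore get $\delta(U\cup K'')\leq\delta(U)-(j-2)<0$, a contradiction. So the hull of $K''$ can serve as $B_{i+1}$, and we continue until all $j$-cliques are used.
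\end{proof}

\subsection{Distributions with prescribed moments}
\label{sec:laws}

A \emph{$(t,\Delta)$-law} on $L$ is a probability distribution on $\{\pm1\}^{V(L)}$ such that $\bE x^S=t^{|S|}$ for all odd cliques $S$ with $|S|<j$, and $\bE x^K=t^j+\Delta$ for all $j$-cliques $K$. For example, $\pi_t$ is a $(t,0)$-law. For $0<t<1$, we describe distributions by their densities with respect to $\pi_t$. Put
\[
y_v=x_v-t\qquad\text{and}\qquad\psi_v=\frac{x_v-t}{1-t^2}=\frac1{x_v+t},
\]
and use the same product notation as for $x$. The integral $\int\psi^Ay^{A'}d\pi_t$ is $1$ if $A=A'$ and $0$ otherwise. So if $\sum_A\kappa_A\psi^A$ is nonnegative and $\kappa_\emptyset=1$, then it is a probability density, under which
\begin{equation}\label{eq:moments}
\bE y^A=\kappa_A\qquad\text{and}\qquad\bE x^S=\sum_{A\subseteq S}t^{|S|-|A|}\kappa_A.
\end{equation}

\begin{lem}\label{lem:glue}
Let $m\geq2$, $0<t<1$ and $|K|=j$. If for some $\eta\in\bR$ the function
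\[
f=1+\Delta\,\psi^K\Bigl(1+\eta\sum_{v\in K}x_v\Bigr)
\]
is nonnegative on $\{\pm1\}^K$, then every $j$-sparse graph has a $(t,\Delta)$-law.
\end{lem}
\begin{proof}
Substituting $x_v=1/\psi_v-t$ gives $f=1+\Delta(1-\eta jt)\psi^K+\Delta\eta\sum_{v\in K}\psi^{K\setminus\{v\}}$. So $f$ is a symmetric probability density. By \eqref{eq:moments}, it satisfies $\bE x^K=t^j+\Delta$, and any $j-2$ coordinates have distribution $\pi_t$.

We treat the clusters independently. Within a cluster, process the $j$-cliques in the order given by Lemma~\ref{lem:structure}. Draw the signs on each clique from $f$, conditioned on the signs already present on that clique. Each clique meets the earlier ones in at most one vertex, except possibly the second clique of $B_0$. By the symmetry of $f$, the procedure is well defined and gives every $j$-clique the density $f$. Vertices in no $j$-clique receive independent signs of mean $t$.

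It suffices to show that, after each step in a cluster, every clique $S$ of size at most $j-2$ in the processed set has distribution $\pi_t$. This holds after the first step. If the second clique shares at least two vertices with the first, then $S$ lies in one of the two by (iii). In every other step, we add a clique $K$ that meets the processed set $U$ in at most one vertex. We may assume that $S\not\subseteq K$, so $|S\setminus U|\leq j-3$. Then the signs on $(S\setminus U)\cup(K\cap U)$ have distribution $\pi_t$. Hence those on $S\setminus U$ are independent of the sign on $K\cap U$, and so of all signs on $U$. The induction hypothesis for $S\cap U$ completes the step.
\end{proof}

The lemma will suffice for all $m\geq2$ except $m=3$. In that case we also change fourth moments, which is the reason for working with hulls.

\begin{lem}\label{lem:seven}
Let $j=7$, $t=\sqrt{3/7}$ and $\Delta=-32/(2401t)$. Every $7$-sparse graph has a $(t,\Delta)$-law.
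\end{lem}
\begin{proof}
Put $\kappa=16/15435$, so that $\Delta=-70t^3\kappa$ and $1/\kappa>964$. Call a $4$-set \emph{special} if it lies in a $7$-clique. An \emph{extension} is a pair $(A,v)$ such that $A$ is special and $A\cup\{v\}$ is a $5$-clique. By the definition of hulls and Lemma~\ref{lem:structure}, every special set and every extension lies in a unique piece. For a piece $B$, define
\[
f_B=1+\kappa\, g_B,\qquad g_B=\sum_A\psi^A-t\sum_{(A,v)}\psi^{A\cup\{v\}},
\]
where the sums range over the special sets and the extensions in $B$.

\begin{cl}
$f_B\geq0$.
\end{cl}
\begin{claimproof}
For a set $S$, let $g(S)=\sum_{A\subseteq S,|A|=4}\psi^A-5t\sum_{T\subseteq S,|T|=5}\psi^T$. Let $g_k$ be the value of $g(K)$ when $|K|=7$ and exactly $k$ signs on $K$ are negative. That is, $g_k$ is the coefficient of $z^4$ minus $5t$ times the coefficient of $z^5$ in $(1+\frac z{1+t})^{7-k}(1-\frac z{1-t})^k$. To within $0.1$, the values are
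\[
\begin{array}{c|cccccccc}
k&0&1&2&3&4&5&6&7\\ \hline
g_k&-0.9&6.6&-29.7&94.2&-158.5&-345.5&2673.1&16454.2
\end{array}
\]
Call an extension \emph{stray} if its $5$-clique lies in no $7$-clique. Each stray extension contributes at least $-t(1-t)^{-4}(1+t)^{-1}>-28$ to $g_B$.

Suppose that $B$ comes from a single clique $K$. It contains no other $7$-clique, so a vertex of $B\setminus K$ has four or five neighbors in $K$. Accordingly, this vertex lowers $\delta$ by at least $1$ or $3$, and it gives $1$ or $5$ stray extensions. As $\delta(K)=7$ and $\delta(B)\geq1$, there are at most ten stray extensions. The other terms add up to $g(K)$, so $g_B\geq-346-280$.

Suppose now that $B$ comes from two cliques $K,K'$. By Lemma~\ref{lem:structure}(iii), there is at most one stray extension. The other terms add up to $g(K)+g(K')-g(K\cap K')$. From \eqref{eq:add} and $\delta(K\cup K')>0$ we get $|K\cap K'|\in\{1,2,6\}$. In the first two cases $g(K\cap K')=0$, so $g_B\geq-692-28$. In the third case, $g(K\cap K')$ is the $\pi_t$-average of $g(K)$ over the remaining coordinate of $K$. If $k$ signs on $K\cap K'$ are negative, then the table gives
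\[
g_B\geq2\min\{g_k,g_{k+1}\}-\tfrac{1+t}2\,g_k-\tfrac{1-t}2\,g_{k+1}-28\geq-868-28,
\]
the worst case being $k=5$. Thus $g_B>-964$ in all cases.
\end{claimproof}

Under $f_B$, each coordinate has mean $t$. We can therefore sample the pieces of a cluster in order, conditioning each on the vertex that it shares with its predecessors. Different clusters are sampled independently, and the remaining vertices receive independent signs of mean $t$. The resulting distribution has density $\prod_Bf_B$, and its marginal on $B$ has density $f_B$. For a $7$-clique $K$, formula \eqref{eq:moments} gives $\bE x^K=t^7+35t^3\kappa-21t^2\cdot5t\kappa=t^7+\Delta$.

Next, let $1\leq|S|\leq5$, and compute $\bE y^S$ by expanding $\prod_Bf_B$. Consider a term $\psi^{A_1}\cdots\psi^{A_k}$ involving $k\geq2$ different pieces. By (ii), we have $\sum_i|A_i|-|\bigcup_iA_i|\leq k-1$. So at least $4k-2(k-1)\geq6$ vertices lie in exactly one $A_i$. One of them is outside $S$, and hence the term contributes $0$. It follows that $\bE y^S$ is the coefficient of $\psi^S$ in $\kappa\sum_Bg_B$. Thus $\bE x^S=t^{|S|}$ for $|S|\leq3$. For a $5$-clique $S$ with $a$ special subsets, we get $\bE x^S=t^5+t\cdot a\kappa-at\kappa=t^5$.
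\end{proof}

\subsection{The cost of a sparse graph}
\label{sec:cost}

\begin{thm}\label{thm:sparse}
Let $L$ be $(2m+1)$-sparse. Then $\cost(L)\leq2/5$ if $m=1$, and $\cost(L)\leq\gamma_m$ if $m\geq2$.
\end{thm}
\begin{proof}
Let $m=1$. Every subgraph of a cluster has average degree less than $3$, so the clusters are $3$-colorable. Hence $V(L)$ can be split into three classes so that each triangle meets all of them. Put mass $3/10$ on $\one$, and mass $1/30$ on each of the three vectors that are negative exactly on one class. The total mass is $2/5$. The integral of $x^S$ is $3/10+1/30=1/3$ for a vertex, and $3/10-1/10=1/5$ for a triangle. There are no larger cliques, so this is a certificate.

Now let $m\geq2$, and let
\[
D_m=\frac1{j+2}-\sum_i\lambda_it_i^{j+1}
\]
be the amount by which $\sum_i\lambda_it_i\pi_{t_i}$ misses the value required on a $j$-clique. It suffices to find $(t_i,\Delta_i)$-laws $\mu_i$ on $L$ with $\sum_i\lambda_it_i\Delta_i=D_m$. Indeed, $\sum_i\lambda_it_i\mu_i$ is then a certificate of mass $\gamma_m$ by \eqref{eq:quad}.

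\medskip\noindent\emph{Case $m=2$.} The only positive node is $t=\sqrt{3/5}$, and $D_2=4/175$, so we need $\Delta=12t/175$. We apply Lemma~\ref{lem:glue} with $\eta=1/3$. At a vector with $k$ negative entries,
\[
f=1+\frac{2\Delta}3\cdot\frac{(-1)^k(4-k)}{(1-t)^k(1+t)^{5-k}}.
\]
Only $k=1$ and $k=3$ have to be checked. For $k=1$, we have $2\Delta<1<(1-t)(1+t)^4$. For $k=3$, the condition is $8t/175\leq4(1-t)/25$, that is, $t\leq7/9$. This holds because $243\leq245$.

\medskip\noindent\emph{Case $m=3$.} Here $D_3=\frac19-\frac{49}{90}(\frac37)^4-\frac1{10}=-\frac{16}{2205}$. We take $\mu_1$ from Lemma~\ref{lem:seven} and $\mu_2=\pi_1$. Then $\lambda_1t_1\Delta_1=-\frac{49}{90}\cdot\frac{32}{2401}=D_3$.

\medskip\noindent\emph{Case $m\geq4$.} We apply Lemma~\ref{lem:glue} with $\eta=1/j$. At a vector with $k$ positive entries,
\[
|f-1|=\frac{|\Delta|}{j(1-t)^j}\cdot2k\Bigl(\frac{1-t}{1+t}\Bigr)^k\leq\frac{|\Delta|}{j(1-t)^j}\cdot2k\exp(-2tk)\leq\frac{|\Delta|}{2jt(1-t)^j}.
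\]
So a $(t,\Delta)$-law exists whenever $|\Delta|\leq2jt(1-t)^j$, and this is trivially true for $t=1$ as well. It remains to prove that
\begin{equation}\label{eq:slack}
|D_m|\leq2j\sum_i\lambda_it_i^2(1-t_i)^j.
\end{equation}

The number $2D_m$ is the error of $Q_m$ on $t^{j+1}$. Since $Q_m$ is exact up to degree $j$, it is also the error on the monic Chebyshev polynomial $2^{-j}T_{j+1}$. We have $|Q_m(T_{j+1})|\leq2$ and $|\int_{-1}^1T_{j+1}|=2/((j+1)^2-1)\leq2/99$. Hence $|D_m|\leq1.02\cdot2^{-j}$.

For $m=4$, the first node alone contributes at least $18\cdot0.47\cdot0.53^2\cdot0.46^9>1.1\cdot2^{-9}$ to the right-hand side of \eqref{eq:slack}, as needed.

For $m\geq5$, we compare $Q_m$ with $Q_5$. Let $s_1<s_2<1$ be the squares of the first two positive nodes of $Q_5$, and let $F(s)=(1-\sqrt s)^j$. Repeated differentiation shows that $-F^{(5)}$ is a nonnegative combination of functions $s^{-a}(1-\sqrt s)^b$ with $a,b\geq0$, so $F^{(5)}\leq0$ on $(0,1]$. Let $H$ be the polynomial of degree at most $4$ that interpolates $F$ doubly at $s_1,s_2$ and simply at $1$. For each $s\in(0,1]$, there is a $\zeta\in(0,1]$ with
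\[
F(s)-H(s)=\frac{F^{(5)}(\zeta)}{5!}(s-s_1)^2(s-s_2)^2(s-1)\geq0.
\]
Both rules are exact on $t^2H(t^2)$, so
\[
Q_m\bigl(t^2F(t^2)\bigr)\geq Q_m\bigl(t^2H(t^2)\bigr)=Q_5\bigl(t^2H(t^2)\bigr)=Q_5\bigl(t^2F(t^2)\bigr).
\]
Keeping only the first positive node of $Q_5$, we see that the right-hand side of \eqref{eq:slack} is at least $22\cdot0.43\cdot0.46^2\cdot0.53^j>2\cdot2^{-j}$. This proves \eqref{eq:slack}.
\end{proof}

\section{Random graphs}
\label{sec:random}

Fix $0<\alpha<1$, and let $G=(V,E)$ be the binomial random graph $G(n,p)$ with $p=n^{-\alpha}$. We show that $G$ is mixing when $\alpha$ is small enough, and that its typical links are sparse when $\alpha$ is large enough. Together, these facts determine $\|d_G\|_+$ asymptotically. Put
\[
N=np^2\qquad\text{and}\qquad N_s=N^sp^{\binom s2}/s!.
\]
We need two standard results. The first is Spencer's theorem on strictly balanced extensions, applied to $K_{s+2}$ rooted at two vertices. The second is Janson's inequality.

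\begin{prop}[{Spencer \cite[Theorem 2]{spencer}}]\label{prop:spencer}
If $s\geq1$ and $\alpha<2/(s+3)$, then whp $|\cK_s(L_{uv})|=(1+o(1))N_s$ uniformly over all pairs $u\neq v$.
\end{prop}

\begin{prop}[{\cite[Theorem 2.14]{jlr}}]\label{prop:janson}
Let $Y$ count the members of a given family of nonempty edge sets that are contained in a binomial random graph with edge probability $p$. Let $\Lambda=\sum p^{|F\cup F'|}$, summed over the ordered pairs of intersecting, possibly equal, members. Then $\Pr(Y\leq\bE Y-a)\leq\exp(-a^2/(2\Lambda))$ for $a>0$.
\end{prop}

\begin{lem}\label{lem:randommixing}
If $m\geq1$, $\alpha<2/(2m+3)$ and $\varepsilon>0$, then whp $G$ is $(m,\varepsilon)$-mixing.
\end{lem}
\begin{proof}
Proposition~\ref{prop:spencer} applies to all $s\leq2m-1$. For $s=1$, it already gives \eqref{eq:mixing}. Let $3\leq s\leq2m-1$. Fix a pair $u,v$, and condition on its set $W$ of common neighbors, assuming $N/2\leq|W|\leq2N$. The edges inside $W$ are still independent with probability $p$.

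Fix $x\in\{\pm1\}^W$ with average $\tau$. Let $Y_+$ and $Y_-$ count the $s$-cliques $S\subseteq W$ with $x^S=1$ and $x^S=-1$, respectively. Then
\[
\bE Y_\pm=\Bigl(\frac{1\pm\tau^s}2+O(1/N)\Bigr)\binom{|W|}sp^{\binom s2}.
\]
Put $\beta=1-\alpha(2m+3)/2>0$. For $2\leq i\leq s$, we have $N^ip^{\binom i2}=N(Np^{i/2})^{i-1}\geq Nn^\beta$. So for both variables,
\[
\Lambda=O\Bigl(\sum_{i=2}^s\frac{N_s^2}{N^ip^{\binom i2}}\Bigr)=O\Bigl(\frac{N_s^2}{Nn^\beta}\Bigr).
\]
By Proposition~\ref{prop:janson}, the inequalities $Y_\pm\geq\bE Y_\pm-\varepsilon N_s/4$ fail with probability at most $\exp(-\Omega(Nn^\beta))$. This allows a union bound over the at most $n^22^{2N}$ choices of $u$, $v$ and $x$. By Proposition~\ref{prop:spencer}, whp every pair also satisfies $|W|=(1+o(1))N$ and $Y_++Y_-=(1+o(1))N_s$. The lower bound on each variable then gives an upper bound on the other, and $|Y_+-Y_--\tau^sN_s|\leq(\varepsilon/2+o(1))N_s$.
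\end{proof}

\begin{lem}\label{lem:randomsparse}
If $m\geq1$ and $\alpha>2/(2m+5)$, then the link of a fixed pair of vertices is whp $(2m+1)$-sparse.
\end{lem}
\begin{proof}
Let $j=2m+1$ and $\beta=\alpha(j+4)/2-1>0$. For fixed $k$ and $D$, the expected number of $k$-sets $U$ in the link with $\delta(U)\leq D$ is
\[
O\bigl(n^kp^{2k+(jk-D)/2}\bigr)=O\bigl(n^{-\beta k+\alpha D/2}\bigr).
\]
Choose an integer $M\geq j$ with $\beta M>\alpha j/2$. Then whp $\delta(U)>0$ whenever $1\leq|U|\leq M$, and $\delta(U)>j$ whenever $M<|U|\leq M+j$. It is enough to deduce that clusters have at most $M$ vertices.

A cluster can be grown from a $j$-clique by two kinds of steps. The first adds a vertex from the hull of a $j$-clique that is already included, which lowers $\delta$. The second adds a $j$-clique whose hull meets the current set. This does not raise $\delta$ either, since in \eqref{eq:add} we have $a\leq j-1$ or $2b\geq j+1$. Thus $\delta\leq j$ throughout. Each step adds at most $j$ vertices, so the size never exceeds $M$.
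\end{proof}

We arrive at the answer to the second question.

\begin{thm}\label{thm:random}
Let $0<\alpha<1$ be different from $1/2$, $1/3$ and $2/7,2/9,2/11,\dots$ For $G=G(n,n^{-\alpha})$, the ratio $\|d_G\|_+/|E|$ converges in probability to the number $\rho(\alpha)$ given in \eqref{eq:rho}.
\end{thm}
\begin{proof}
We begin with the upper bound. We always have $\|d_G\|_+\leq|E|$. Let $s\in\{1,3\}$, $\alpha<2/(s+3)$ and $\varepsilon>0$. Give every $(s+2)$-clique the weight $(1-\varepsilon)/N_s$. By Proposition~\ref{prop:spencer}, whp each edge is covered with total weight between $1-2\varepsilon$ and $1$. Assign the remainder to the edge itself. Proposition~\ref{prop:cliques} then bounds the ratio by $2/3+2\varepsilon$ if $\alpha<1/2$, and by $3/5+2\varepsilon$ if $\alpha<1/3$. Finally, if $m\geq2$ and $\alpha<2/(2m+3)$, then whp the ratio is at most $1-\gamma_m+C_m\varepsilon$ by Lemmas~\ref{lem:mixing} and~\ref{lem:randommixing}.

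For the lower bound, we check that a fixed pair $u,v$ satisfies $\cost(L_{uv})\leq1-\rho(\alpha)$ whp. If $\alpha>1/2$, then $np^2\to0$, so whp the link is empty and has cost $0$. If $\alpha>1/3$, then $n^3p^9\to0$, so whp the link is triangle-free and has cost at most $\gamma_1=1/3$ by \eqref{eq:cost}. In all other ranges, we use Lemma~\ref{lem:randomsparse} and Theorem~\ref{thm:sparse}.

The link $L_{uv}$ is independent of the event $uv\in E$. Hence the expected number of edges $e$ with $\cost(L_e)>1-\rho(\alpha)$ is $o(n^2p)$. Since whp $|E|=(1+o(1))n^2p/2$, Markov's inequality shows that whp there are only $o(|E|)$ such edges. Their links have cost at most $1/2$, so Lemma~\ref{lem:lower} gives $\|d_G\|_+\geq(\rho(\alpha)-o(1))|E|$ whp.
\end{proof}

As $np\to\infty$, Chernoff's inequality and a union bound over the cuts show that whp the maximum cut of $G$ has $(1/2+o(1))|E|$ edges. This gives the following.

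\begin{cor}
For $\alpha$ as in Theorem~\ref{thm:random}, the least $c$ for which the cut function of $G(n,n^{-\alpha})$ has a $c$-bounded monotonic sum-decomposition converges in probability to $2\rho(\alpha)$.
\end{cor}

\section{Conclusions and open problems}
\label{sec:open}

We determined the best lower bound on $\|d_w\|_+/w(E)$ in terms of the clique number, and found that it is given by Gaussian quadrature. We also showed that the same constants describe the random graphs $G(n,n^{-\alpha})$ on every step of the staircase except $2/7<\alpha<1/3$. Three questions remain.
\medskip

1. \textbf{The critical exponents.} Theorem~\ref{thm:random} says nothing at the points where $\rho$ jumps. \emph{If $\alpha$ is such a point and $p=Cn^{-\alpha}$, does $\|d_G\|_+/|E|$ converge, and is the limit continuous in $C$?}
\medskip

2. \textbf{Small examples.} Theorem~\ref{thm:turan} provides $K_6$-free graphs with $\|d_G\|_+<\frac35|E|$, but only through a limiting argument. \emph{What is the smallest such graph?}
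\medskip

3. \textbf{Other forbidden subgraphs.} The Erdős--Stone theorem reduces the Turán density of any forbidden graph to that of a clique. \emph{For a fixed graph $F$, what is the infimum of $\|d_G\|_+/|E|$ over the graphs $G$ that contain no copy of $F$?}

\end{document}
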